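# Relaxation methods for pessimistic bilevel optimization: exponentially long paths and PSPACE-hard limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relaxations of Scholtes, Lin–Fukushima, Kadrani–Dussault–Benchakroun, Steffensen–Ulbrich (with its quartic regularization function) and Kanzow–Schwartz replace a pessimistic bilevel problem by a sequence of relaxed problems. We show that this can make a trivial problem exponentially difficult. Our instances have three leader variables, an affine leader objective and a strongly convex quadratic follower. Their size is polynomial in a parameter $N$, and their coefficients are exponentially large. In one family the pessimistic objective is exactly linear, yet all five methods need at least $2^N$ straight steps. In another it is one fixed minimum of three affine functions, yet it is PSPACE-hard to decide whether the methods reach the global solution. Both statements hold for every starting point and every warm-started solver that follows nearly descending paths, provided that the first relaxation parameter and all reduction ratios lie in $[2^{-N},1]$. The condition on the ratios can be dropped if the objective need not be trivial. We also prove both statements for the classical, optimistic use of these relaxations.

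## 1 Introduction

We study the pessimistic bilevel problem
$$\min_{x\in X}\ \varphi_p(x):=\max_{y\in S(x)}F(x,y),\qquad S(x):=\operatorname*{argmin}_y\{f(x,y)\mid g(x,y)\le0\}.\tag{P}$$
Suppose that the lower-level problem is smooth, convex and solvable, and has a Slater point. Then $S(x)$ is the projection of the Karush–Kuhn–Tucker (KKT) set
$$\mathcal D(x):=\{(y,u)\mid \mathcal L(x,y,u)=0,\ u\ge0,\ g(x,y)\le0,\ u^\top g(x,y)=0\},$$
where $\mathcal L:=\nabla_yf+\nabla_yg^\top u$. A relaxation method replaces the complementarity conditions by inequalities depending on a parameter $t>0$. It then solves the resulting minmax problems for $t_0>t_1>\dots\to0$.

This approach to (P) was introduced in [5] for the Scholtes relaxation. Benchouk, Jolaoso, Nachi and Zemkoho [4] extended it to the five schemes that [13] compares for mathematical programs with complementarity constraints (MPCCs). Other recent approaches to (P) appear in [7, 18, 21]. The theorems of [4, 5, 13] give properties of a limit point. They do not say which point is reached when the subproblems are solved locally, or how much work this takes, and [4] examines these two questions numerically. For a different MPCC homotopy, [23] bounds the number of subproblems needed to reach approximate stationarity.

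We answer both questions in the worst case. Call an instance *elementary* if its data are rational and

- $X\subset\mathbb R^3$ is a box and $F$ is affine;
- $g(x,y)=-y$;
- $f$ is quadratic and the eigenvalues of $\nabla^2_{yy}f$ lie in $[3/4,9/4]$.

From a quantified Boolean formula with $N$ variables we build two elementary instances in polynomial time. In the first, $\varphi_p$ is the first coordinate of $x$, but the method needs $2^N$ line segments to reduce the optimality gap from $1$ to $1/4$. In the second, $\varphi_p$ is a minimum of three affine functions that does not depend on the formula, and the method finds the global solution exactly when the formula is true. The same instances work for all five schemes. We assume that each subproblem is solved from the previous iterate along a nearly descending path, and that $t_0$ and all ratios $t_{k+1}/t_k$ lie in $[2^{-N},1]$. Since $\varphi_p$ is known in advance, the whole difficulty is created by the relaxation.

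The closest results concern other algorithms. Exponentially long paths are known for the simplex method [16] and for log-barrier methods [2], and we take the idea of counting line segments from the latter paper. PSPACE-hardness is known for equilibrium homotopies [12], simplex pivoting [1, 11] and online gradient descent [8]. We know of no such result for complementarity relaxations.

Our proof borrows two tools. One is Barrington's encoding of formulas by permutations of five objects [3], which was applied to PSPACE in [6]. The other is the simulation of circuits by quadratic programs in [10], namely geometrically decreasing weights and the "mesa" interpolation, which approximates gradients robustly. We prove the versions that we need. The main new step is Theorem 3.3. It says that the relaxation error of an elementary instance can be any efficiently computable smooth function, up to a monotone rescaling and a Lipschitz-small perturbation.

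Section 2 collects the tools. Section 3 describes the five schemes in a common form and states Theorem 3.3. Section 4 contains the main results. Two technical proofs are given in the appendices.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the $\ell_1$-norm and $s_+:=\max\{s,0\}$. The Clarke derivative [9] of a locally Lipschitz function is
$$\Psi^\circ(x;d):=\limsup_{x'\to x,\ s\downarrow0}\frac{\Psi(x'+sd)-\Psi(x')}{s}.$$
It is subadditive in $\Psi$. Throughout,
$$X:=[0,1]\times[1,5]\times[0,1],\qquad Z:=[-1,2]\times[0,6]\times[-1,2].$$
A function $E:Z\to\mathbb R$ is *$\delta$-small* if $|E|\le\delta$ and $E$ is $\delta$-Lipschitz.

A *formula* is a sentence $\Phi=\exists z_1\forall z_2\cdots\forall z_N\,\phi(z)$, with $N\ge2$ even and $\phi$ propositional. Deciding whether it is true is PSPACE-complete [22]. Permutations are composed from left to right.

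**Lemma 2.1** (after [3, 6]). *For each formula $\Phi$ there is a word of length $\Lambda=2^N+10\cdot5^N$ with the following properties.*

1. *Each letter is the identity or a transposition $(j\ \,j{+}1)$ of $\{1,\dots,5\}$. It can be computed in polynomial time from $\Phi$ and its position in the word.*
2. *The first $2^N$ letters are $(1\ 2)$.*
3. *The product maps $1$ to $5$ if $\Phi$ is true, and to $1$ otherwise.*

*Proof.* An OR of two ANDs is a NAND of two NANDs. So $\Phi$ is the value of a complete binary NAND tree of depth $N$ with leaves $\phi(z)$. For a node $n$ and a 5-cycle $\alpha$ we define a word $W(n,\alpha)$ whose product is $\alpha$ if $n$ is true and the identity otherwise. At a leaf, one letter suffices.

Some commutator of two 5-cycles is a 5-cycle [3]. By conjugation, $\alpha^{-1}=\beta_1\beta_2\beta_1^{-1}\beta_2^{-1}$ for suitable 5-cycles $\beta_1,\beta_2$. If $n$ has children $n_1,n_2$, put
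$$W(n,\alpha):=W(n_1,\beta_1)\,W(n_2,\beta_2)\,W(n_1,\beta_1^{-1})\,W(n_2,\beta_2^{-1})\,\alpha,$$
and pad the last block with identities so that the five blocks have equal length. At the root, choose $\alpha$ with $1\mapsto5$. This gives $5^N$ letters, each found by one descent of the tree. Write each letter as a product of ten adjacent transpositions or identities. Finally, add the prefix in 2, whose product is the identity. ∎

A *network* consists of units $\eta_j=(\zeta_j)_+$, $j=1,\dots,M$, and an output $\mathcal N$. Each $\zeta_j$ is a rational affine function of $(x,\eta_1,\dots,\eta_{j-1})$, and $\mathcal N$ is a rational affine function of $(x,\eta)$. For $\sigma\in[0,1]^M$, let $\nabla^\sigma\mathcal N$ be the gradient of the affine function of $x$ obtained by setting $\eta_j=\sigma_j\zeta_j$ instead. We call $\sigma$ *$\chi$-compatible with $x$* if $\sigma_j=1$ whenever $\zeta_j(x)\ge\chi$ and $\sigma_j=0$ whenever $\zeta_j(x)\le-\chi$.

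For $L\ge1$, a $C^1$ function $V:\mathbb R^3\to\mathbb R$ is *$L$-regular* if it has two properties. First, $|V|$, $|\nabla V|$ and the Lipschitz constant of $\nabla V$ are at most $L$ within distance $1$ of $Z$. Second, $V$ and $\nabla V$ can be evaluated at rational points in polynomial time from a given description of $V$. Running times refer to this description and to the bit lengths of the other inputs.

**Lemma 2.2.** *Given an $L$-regular $V$ and a rational $\delta\in(0,1)$, one can compute in polynomial time a network and a number $\chi>0$ such that*
$$|\mathcal N(x)-V(x)|\le\delta,\qquad|\nabla^\sigma\mathcal N-\nabla V(x)|\le\delta$$
*for all $x\in Z$ and all $\sigma$ that are $\chi$-compatible with $x$.*

The proof, a variant of the mesa construction of [10], is in Appendix A.

## 3 Relaxation schemes and their errors

Each scheme $\mathcal R$ is given by a set $C^t_{\mathcal R}\subset\mathbb R^2$. The relaxed problem is
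$$\min_{x\in X}\ \psi^t(x):=\max_{(y,u)\in\mathcal D^t(x)}F(x,y),\tag{KKT$^t$}$$
where
$$\mathcal D^t(x):=\{(y,u)\mid\mathcal L(x,y,u)=0,\ (-g_j(x,y),u_j)\in C^t_{\mathcal R}\ \text{for all } j\}.$$
The table lists the five sets of pairs $(s,u)$ used in [4], together with two functions attached to each.

| $\mathcal R$ | $C^t_{\mathcal R}$ | $\Theta^-(v)$ | $\Theta^+(v)$ |
|---|---|---|---|
| S [19] | $s,u\ge0,\ su\le t$ | $\lvert v\rvert$ | $\sqrt{v^2+4}$ |
| LF [17] | $su\le t^2\le(s+t)(u+t)$ | $\sqrt{v^2+4}-2$ | $\sqrt{v^2+4}$ |
| KDB [14] | $s,u\ge-t,\ (s-t)(u-t)\le0$ | $\bigl\lvert\lvert v\rvert-2\bigr\rvert$ | $\lvert v\rvert+2$ |
| SU [20] | $s,u\ge0,\ s+u\le t\,\theta((s-u)/t)$ | $\lvert v\rvert$ | $\theta(v)$ |
| KS [15] | $s,u\ge0,\ \min\{s,u\}\le t$ | $\lvert v\rvert$ | $\lvert v\rvert+2$ |

For SU we use the standard choice $\theta(v)=(3+6v^2-v^4)/8$ for $|v|\le1$, extended by $|v|$ elsewhere.

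In [4], each of these sets is described by $C^1$ inequalities. A point $x\in X$ is *stationary* for (KKT$^t$) if there are an inner maximizer $(y,u)$ and a vector $n$ in the normal cone to $X$ at $x$ with the following property. The vector $\nabla_{x,y,u}F+(n,0,0)$ is a linear combination of the gradients of the components of $\mathcal L$, plus a nonnegative combination of the gradients of the active relaxed inequalities. By a *solution* of (KKT$^t$) we mean a local minimizer or a stationary point.

Put $\tau:=\sqrt t$ for S and $\tau:=t$ for the other schemes. For $\lambda\in[0,1]$ let
$$p_{\lambda,\tau}(v):=\tfrac12\bigl[v+(1-\lambda)\tau\Theta^-(v/\tau)+\lambda\tau\Theta^+(v/\tau)\bigr].$$

**Proposition 3.1.** *For each scheme, $(s,u)\in C^t_{\mathcal R}$ if and only if*
$$\tau\Theta^-\Bigl(\frac{s-u}\tau\Bigr)\le s+u\le\tau\Theta^+\Bigl(\frac{s-u}\tau\Bigr),\tag{3.1}$$
*that is, $s=p_{\lambda,\tau}(s-u)$ for some $\lambda\in[0,1]$. Each $p=p_{\lambda,\tau}$ is nondecreasing and 1-Lipschitz, and*
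$$|p(v)-v_+|\le\tau\ \text{ for all } v,\qquad|p'(v)-\mathbf 1_{v>0}|\le\tau^2/v^2\ \text{ for }|v|>2\tau.\tag{3.2}$$

*Proof.* By scaling we may take $\tau=1$. Then (3.1) follows from the identities $4su=(s+u)^2-(s-u)^2$ and $2\min\{s,u\}=s+u-|s-u|$. Every $\Theta^\pm$ is 1-Lipschitz and differs from $|v|$ by at most $2$. For $|v|>2$ its derivative is within $2/v^2$ of $\operatorname{sign}v$. This gives the remaining claims. ∎

For LF, the lower bound in (3.1) is nonincreasing in $t$ and the upper bound is increasing. Hence the LF sets are nested, a point left open in [4].

A *sensor with input $U$* is a follower variable $z\ge0$ that occurs in $f$ only through a term $(z-U)^2$, where $U$ does not depend on $z$. Its *residual* is $r:=z-U$, and its multiplier is $2r$. If $U>0$, the exact KKT conditions force $r=0$. The relaxed conditions do not. Put $\kappa_t:=\tau\Theta^+(0)/4$, so that $3\tau/32\le\kappa_t\le\tau/2$.

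**Lemma 3.2.** *The residuals with $(U+r,2r)\in C^t_{\mathcal R}$ form an interval $[r_t^-(U),r_t(U)]$. Both endpoints are nonincreasing and 1-Lipschitz in $U$. The function $r_t$ satisfies $r_t(\kappa_t)=\kappa_t$, is $C^1$ away from $\kappa_t$, and*
$$\operatorname{sign}(U-\kappa_t)\,\bigl(1+3r_t'(U)\bigr)\ge\tfrac1{32}\min\{1,|U/\kappa_t-1|\}\quad\text{for }U\ne\kappa_t,\tag{3.3}$$
$$|r_t'(U)|\le\kappa_t/U\quad\text{for }U\ge100\kappa_t.\tag{3.4}$$
*In particular, $1\le-3r_t'(U)\le3$ for $U<\kappa_t$.*

*Proof.* The functions $r\mapsto U+3r-\tau\Theta^\pm((U-r)/\tau)$ have slopes at least $2$. By (3.1), their roots are the two endpoints. With $v=(U-r)/\tau$ and $\Theta=\Theta^\pm$, a root satisfies
$$U=\frac\tau4\bigl(\Theta(v)+3v\bigr),\qquad r=\frac\tau4\bigl(\Theta(v)-v\bigr),\qquad\frac{dr}{dU}=\frac{\Theta'-1}{\Theta'+3}\in[-1,0].$$
Now let $\Theta=\Theta^+$, which is $C^1$ away from $0$. Then $v$ has the sign of $U-\kappa_t$, and
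$$|v|\ge|U-\kappa_t|/\tau\ge\tfrac3{32}|U/\kappa_t-1|.$$
The table gives $\operatorname{sign}(v)\Theta'(v)\ge\min\{1,|v|\}/3$. Since $1+3r_t'=4\Theta'/(\Theta'+3)$, we obtain (3.3). If $U\ge100\kappa_t$, then $v\ge U/(11\kappa_t)>2$, so $|r_t'|\le2/(3v^2)\le\kappa_t/U$. ∎

Thus a sensor passes its input to the leader while $\kappa_t$ exceeds that input, and has no effect in the limit $t\downarrow0$. The next theorem uses the output of a network as the input.

**Theorem 3.3.** *Let $V$ be $L$-regular and let $\delta,\varepsilon\in(0,1)$ be rational. In polynomial time one can compute an elementary follower and an affine function $r$ of all the variables with the following properties, for every scheme and every $t\in(0,1]$.*

*(a) For $x\in Z$, we have $r=0$ at the exact response.*

*(b) There is a family of Lipschitz selections of $\mathcal D^t$ on $Z$, called branches, along each of which*
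$$r=r_t\bigl(\varepsilon(L+2-V(x)-E(x))\bigr)$$
*for some $\delta$-small $E$. The maximum of $r$ over $\mathcal D^t(x)$ is attained, and every local maximizer lies on a branch.*

*(c) One can also compute an elementary follower and an affine function $\mathcal N$ such that $\mathcal D^t(x)$ is compact and each of its points lies on a Lipschitz selection along which $\mathcal N-V$ is $\delta$-small. The same holds for $\mathcal D$.*

See Appendix B for the proof.

## 4 Method and worst-case analysis

The method of [4] solves (KKT$^t$) along a *schedule* $1\ge t_0>t_1>\dots\to0$. We consider it with local, warm-started solves.

> **Algorithm 1.**
>
> *Step 0.* Choose a scheme, a schedule and any solution $x^0$ of (KKT$^{t_0}$).
>
> *Step $k\ge1$.* Move from $x^{k-1}$ to a solution $x^k$ of (KKT$^{t_k}$) along a continuous path in $X$ on which $\psi^{t_k}\le\psi^{t_k}(x^{k-1})+1/500$.

A *run* is any resulting sequence of iterates and paths. The constant $1/500$ only enlarges the class of admissible solvers. In particular, exact descent is allowed.

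If every $\psi^t$ is continuous, as it is below, then runs with polygonal paths exist. Indeed, consider the component of $\{x\in X\mid\psi^{t_k}(x)<\psi^{t_k}(x^{k-1})+1/500\}$ that contains $x^{k-1}$. It is relatively open and polygonally connected, and $\psi^{t_k}$ attains a minimum on it.

A schedule is *$N$-moderate* if $t_0\ge2^{-N}$ and $t_{k+1}\ge2^{-N}t_k$ for all $k$.

Write $x=(a,w)$ with $a\in\mathbb R$ and $w\in\mathbb R^2$, and put $e_j:=(j,0)$. Three vertices of $X$ play a role:
$$x^s:=(1,e_1),\qquad c^-:=(0,e_1),\qquad c^+:=(0,e_5).$$
The functions $\ell(x):=|x-x^s|_1$ and $\ell^\pm(x):=1-16|x-c^\pm|_1$ are affine on $X$, and we extend them affinely. On $X$ define
$$\varphi^0(x):=a,\qquad\varphi^1(x):=a-(\ell^-(x))_+-2(\ell^+(x))_+=\min\{a,\ a-\ell^-(x),\ a-2\ell^+(x)\}.$$
The unique global minimizer of $\varphi^1$ is $c^+$, with value $-2$. The point $c^-$ is a strict local minimizer, with value $-1$. Put $c(\Phi):=c^+$ if $\Phi$ is true and $c(\Phi):=c^-$ otherwise.

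**Theorem 4.1.** *Given a formula $\Phi$ with $N$ variables and $i\in\{0,1\}$, one can compute in polynomial time an elementary instance with $\varphi_p=\varphi^i$ on $X$. For each of the five schemes and each $N$-moderate schedule, every run on this instance has the following properties.*

*(a) $x^0=x^s$.*

*(b) Some iterate has $a=0$. The first such iterate $x^{\bar k}$ is within $2^{-N}$ of $c(\Phi)$.*

*(c) The path travelled until $a$ first equals $1/4$ is not a concatenation of fewer than $2^N$ line segments.*

*(d) If $i=1$, then $x^k=c(\Phi)$ for all large $k$.*

*(e) Every iterate with $k\le\bar k$ and $a>1/8$ is within $2^{-N}$ of $\xi(t_k)$. Here $\xi$ is a continuous curve that depends only on $\Phi$ and the scheme.*

By (e), the long path is the homotopy path itself. Up to an exponentially small error, the tracked solution moves continuously with $t$ while $a>1/8$.

Any fixed geometric schedule becomes $N$-moderate once $\Phi$ is padded with dummy variables. This gives the following consequence.

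**Corollary 4.2.** *Fix one of the five schemes and a geometric schedule. Among elementary instances with $\varphi_p=\varphi^1$, it is PSPACE-hard to distinguish those on which every run converges to the global solution $c^+$ from those on which every run converges to $c^-$.*

### 4.1 Construction of the instances

The relaxation error will have five valleys, braided according to Lemma 2.1. One sensor places the first iterate in the first valley. A second pulls it along that valley as $t$ decreases. The valleys fade only after it has reached the end.

**The braid.** Divide $[1/4,3/4]$ into $\Lambda$ equal slots, one for each letter, ordered by decreasing $a$. We define five curves $\gamma_j:\mathbb R\to[1,5]\times[0,1]$. For $a\ge3/4$ let $\gamma_j(a)=e_j$. In a slot with letter $(j\ \,j{+}1)$, the two curves currently at $e_j$ and $e_{j+1}$ follow
$$\bigl(j+s,\ 4s(1-s)\bigr)\qquad\text{and}\qquad(j+1-s,\ 0).$$
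Here $s=3\vartheta^2-2\vartheta^3$, and $\vartheta\in[0,1]$ is the elapsed fraction of the slot. In all other cases the curves are at rest.

The curves have Lipschitz derivatives and stay at distance at least $\sqrt3/2$ from one another. Put $\gamma:=\gamma_1$. Then $(0,\gamma(0))=c(\Phi)$. Define
$$V(a,w):=16-16\sum_{j=1}^5\bigl(1-16|w-\gamma_j(a)|^2\bigr)_+^2\ \in[0,16].$$
This function does not depend on the labels of the curves, so evaluating it requires only the current letter. Hence $V$ is $L$-regular with $L$ a constant multiple of $\Lambda^2$. We also arrange that $L\ge200$ and $|\gamma'|\le L$.

The *tube* is $\mathcal T:=\{x\in X\mid|w-\gamma(a)|\le1/8\}$. Its *wall* is the subset on which equality holds. On the wall, $V=7$. In $\mathcal T$, the vector $\nabla_wV$ is a positive multiple of $w-\gamma(a)$, and
$$|\nabla_wV|\ge768\,|w-\gamma(a)|,\qquad V\le512\,|w-\gamma(a)|^2,\qquad|\partial_aV|\le L\,|\nabla_wV|.\tag{4.1}$$

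**The instance.** Set
$$K:=4L,\quad\delta:=\frac{2^{-N}}{10^6L^2},\quad\nu:=\frac{2^{-N}}{80},\quad\mu:=\frac{\nu\delta}{16K},\quad\varepsilon:=\frac{2^{-N}\mu}{100(2L+4)},\quad\omega_0:=\frac{100}\delta.$$
The follower's objective is a sum of blocks that share no follower variables:

- a sensor with input $\mu(1+a)$ and residual $r^H$;
- a sensor with input $\nu(7-\ell(x))$ and residual $r^Q$;
- the follower of Theorem 3.3 for $V,\delta,\varepsilon$, with its function $r$;
- if $i=1$, two variables $y^\pm\ge0$ with costs $\frac12(y^\pm-\omega_0\ell^\pm(x))^2$.

The leader's objective is
$$F:=a+\frac3\mu r^H+\frac{3K}\nu r^Q+\frac3\varepsilon r-\frac{y^-+2y^+}{\omega_0},$$
with the last term omitted if $i=0$. This instance is elementary. Since $0\le\ell\le6$ on $X$, both sensor inputs are positive there. So all residuals vanish at the exact response, and $\varphi_p=\varphi^i$.

**The relaxed objective.** Define
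$$H_t(a):=a+\frac3\mu r_t(\mu(1+a)),\qquad Q_t(x):=\frac{3K}\nu r_t(\nu(7-\ell(x))),$$
$$\Gamma_t(s):=\frac3\varepsilon r_t(\varepsilon(L+2-s)),\qquad P_t(x):=-i\bigl[p_{0,\tau/\omega_0}(\ell^-(x))+2p_{0,\tau/\omega_0}(\ell^+(x))\bigr].$$
A *model* is a function on $Z$ of the form
$$\Psi=H_t+Q_t+P_t+\Gamma_t\circ(V+E),\qquad E\ \ \delta\text{-small}.$$
The blocks are maximized separately, $\Gamma_t$ is nondecreasing, and a supremum of $\delta$-small functions is $\delta$-small. Hence $\psi^t$ is a model.

Proposition 3.1 and Lemma 3.2 give the following facts on $X$.

**(H)** $H_t$ is 5-Lipschitz. If $\kappa_t\ge3\mu$, then $H_t'\le-1/96$. If $\kappa_t\le\mu/100$, then $H_t'\ge1/32$.

**(Q)** $Q_t$ is a nondecreasing, $3K$-Lipschitz function of $\ell$. If $t\ge2^{-N}$, then $\kappa_t>7\nu$ and the slope of this function is at least $K$. If $\kappa_t<3\mu$, then $|\nabla Q_t|\le\delta$.

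**(P)** $|P_t-P_0|\le\delta$, where $P_0:=\varphi^i-a\le0$. Each of the two terms of $P_t$ is nonincreasing in its argument $\ell^\pm$. Where $|\ell^\pm|\ge1/2$, it differs from the corresponding term of $P_0$ by a locally $\delta/2$-Lipschitz function.

**(Γ)** $\Gamma_t$ is nondecreasing and 3-Lipschitz. Call $t$ *active* if $\kappa_t\ge2^{-N}\mu/100$. For active $t$, the slope of $\Gamma_t$ on $[-L-1,L+1]$ is at least $1$.

Put $s:=\nabla V(x)\cdot d+\delta|d|$. By (Γ), the Clarke derivative of the last term of a model at $x$ in direction $d$ is at most $3s_+$. For active $t$ it is at most $\max\{s,3s\}$.

### 4.2 Solutions of the relaxed problems

Call $x\in X$ *$t$-critical* if some model satisfies $\Psi^\circ(x;d)\ge0$ for all feasible directions $d$ of $X$ at $x$.

**Lemma 4.3.** *Every solution of (KKT$^t$) is $t$-critical.*

*Proof.* For a local minimizer, take $\Psi=\psi^t$. Now let $x$ be stationary, with inner maximizer $(y,u)$ and normal vector $n$. Each block is at a maximum. By Theorem 3.3(b), $(y,u)$ therefore lies on a Lipschitz selection of $\mathcal D^t$ along which $F$ is a model $\Psi$. The selection is feasible on all of $Z$, so the multiplier rule gives
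$$\Psi(x')-\Psi(x)+n\cdot(x'-x)\le o(|x'-x|).$$
Take $x'=x-sd$, where $d$ is a feasible direction. Since $n\cdot d\le0$, we get $\Psi(x-sd)-\Psi(x)\le o(s)$. Thus $\Psi^\circ(x;d)\ge0$. ∎

Put $T(t):=\min\{1,\kappa_t/\mu-1\}$ and $\xi(t):=(T(t),\gamma(T(t)))$. Write $c:=c(\Phi)$ and $\Delta:=\{x\in X\mid|x-c|_1\le1/32\}$.

**Lemma 4.4.** *Let $t\in(0,1]$.*

*(i) If $t\ge2^{-N}$, the only $t$-critical point is $x^s$.*

*(ii) Let $t$ be active and let $x\in\mathcal T$ be $t$-critical. Assume that $\kappa_t<3\mu$ or $a\ge3/4$. Then $|w-\gamma(a)|\le\delta$ and $V(x)\le\delta$. Moreover, $a=1$ if $\kappa_t\ge3\mu$, and $a=0$ if $\kappa_t\le\mu/100$. If $a>1/8$, then $|x-\xi(t)|\le2^{-N}$.*

*(iii) If $i=1$ and $\kappa_t\le\mu/100$, every model satisfies $\Psi^\circ(x;c-x)\le-15|c-x|_1$ for $x\in\Delta$.*

*Proof.* (i) Let $d=x^s-x$. By (Q), $Q_t^\circ(x;d)\le-K|d|$. The other three terms together have Lipschitz constant at most $5+84+3(L+1)<K$. So criticality forces $d=0$.

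(ii) We first check that $P_t^\circ(x;d)\le\delta|d|$ for the directions used below. If $a>1/8$, then $\ell^\pm\le-1$, and (P) gives the bound for all $d$. If $a\le1/8$, we use only $d=(0,\gamma(a)-w)$ and $d=(-1,0,0)$. Along these directions the function $\ell^\pm$ belonging to $c$ does not decrease. The other one is at most $-1$ at $x$. So (P) applies again.

We also have $Q_t^\circ(x;d)\le\delta|d|$. For $\kappa_t<3\mu$ this is part of (Q). Otherwise $a\ge3/4$, and we use only $d=(0,e_1-w)$ and $d=(1,0,0)$, along which $\ell$ does not increase.

If $w\ne\gamma(a)$, the direction $(0,\gamma(a)-w)$ is feasible. Criticality in this direction, together with (Γ), gives $|\nabla_wV|\le3\delta$. By (4.1),
$$|w-\gamma(a)|\le\delta,\qquad V(x)\le\delta,\qquad|\partial_aV|\le3L\delta.$$
For the directions $d=(\pm1,0,0)$ covered above, it follows that
$$\Psi^\circ(x;d)\le H_t^\circ(a;\pm1)+14L\delta.\tag{4.2}$$
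Since $14L\delta<1/96$, (H) forces $a=1$ when $\kappa_t\ge3\mu$, and $a=0$ when $\kappa_t\le\mu/100$. In the first case, $|x-\xi(t)|\le\delta$.

Finally, let $\kappa_t<3\mu$, $a>1/8$ and $a\ne T(t)$. Moving $a$ toward $T(t)$ is feasible. By (3.3), it decreases $H_t$ at a rate of at least $|a-T(t)|/96$. So (4.2) gives $|a-T(t)|\le1344L\delta$. Hence $|x-\xi(t)|\le3000L^2\delta\le2^{-N}$.

(iii) Let $d=c-x$. On $\Delta$, the function $\ell^\pm$ belonging to $c$ is at least $1/2$, and the other is at most $-1$. So $P_t^\circ(x;d)\le-16|d|_1+\delta|d|$. By (H) and (Q), the terms $H_t$ and $Q_t$ together contribute at most $\delta|d|$. On $\Delta$, $V$ is independent of $a$ and $\nabla V\cdot d\le0$, so the last term contributes at most $3\delta|d|$. ∎

### 4.3 Proof of Theorem 4.1

Part (a) follows from Lemmas 4.3 and 4.4(i). Let $k^*\ge1$ be the first index with $\kappa_{t_k}\le\mu/100$. Since the schedule is $N$-moderate, $t_k$ is active for every $k\le k^*$.

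We prove by induction on $k\le k^*$ that the path up to $x^k$ stays in $\mathcal T$ and that Lemma 4.4(ii) applies to $x^k$. This is clear for $k=0$. For the inductive step, write $t=t_k$.

*Case $\kappa_t\ge3\mu$.* The same inequality holds for $t_{k-1}$. So $x^{k-1}=(1,w)$ with $|w-e_1|\le\delta$ and $V(x^{k-1})\le\delta$. Put $b:=H_t(1)+Q_t(x^s)+\Gamma_t(0)$. Then
$$\psi^t(x^{k-1})\le b+6K\delta+7\delta.$$
Every point on the relative boundary of $\mathcal T\cap\{a\ge3/4\}$ in $X$ has $a=3/4$ or $V=7$. By (H), (Q), (P) and (Γ), it satisfies $\psi^t\ge b+1/384-4\delta$. This exceeds $\psi^t(x^{k-1})+1/500$. So the path stays in $\mathcal T\cap\{a\ge3/4\}$.

*Case $\kappa_t<3\mu$.* At $x^{k-1}$ we have $V\le\delta$ and $P_t\le\delta$. On the wall we have $V=7$ and $\ell^\pm\le-1$, so $P_t\ge-\delta$. On $X$, the function $H_t$ varies by at most $5$, and $Q_t$ by at most $5\delta$. Hence $\psi^t\ge\psi^t(x^{k-1})+2-14\delta$ on the wall, and the path stays in $\mathcal T$. This completes the induction.

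By Lemma 4.4(ii), $x^{k^*}$ has $a=0$. So $\bar k\le k^*$, and the same lemma gives (b) and (e).

For (c), consider the first times at which the path reaches $a=3/4-j/(2\Lambda)$, for $j=0,\dots,2^N$. These times increase with $j$. At them, $\gamma(a)$ alternates between $e_1$ and $e_2$, so $w_1$ is alternately at most $9/8$ and at least $15/8$. Since $w_1$ is monotone on a line segment, at least $2^N$ segments are needed.

For (d), let $\kappa_t\le\mu/100$. By Lemma 4.4(iii), no point of $\Delta$ other than $c$ is $t$-critical. Integrating along segments ending at $c$ also gives $\psi^t\ge\psi^t(c)+15/32$ on the relative boundary of $\Delta$ in $X$. Since $x^{k^*}\in\Delta$, we have $x^{k^*}=c$. By induction, all later paths stay in $\Delta$ and end at $c$. ∎

### 4.4 Arbitrary reduction ratios and optimistic problems

The bound on $t_{k+1}/t_k$ was used only to prevent the schedule from skipping the range in which the valleys are present. It is not needed if the valleys are made part of $\varphi_p$.

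**Theorem 4.5.** *Given a formula $\Phi$ with $N$ variables, one can compute in polynomial time an elementary instance whose unique global solution is $c^+$, with the following property. For each scheme and each schedule with $t_0\ge2^{-N}$, every run satisfies conclusions (a)–(e) of Theorem 4.1 for $i=1$.*

*Proof.* In the construction for $i=1$, use the follower of Theorem 3.3(c) as the third block, and replace $3r/\varepsilon$ by $\mathcal N$. Then $\Gamma_t$ is the identity, and every $t$ may be treated as active. Sections 4.2 and 4.3 therefore apply to every schedule with $t_0\ge2^{-N}$.

We now have $\varphi_p=\varphi^1+V+E$ with $E$ $\delta$-small. On $X$, we have $V\ge0=V(c^+)$ and $\varphi^1(x)-\varphi^1(c^+)\ge|x-c^+|/5$. So $c^+$ is the unique global solution. ∎

The classical MPCC methods [13] minimize $F$ jointly over $x\in X$ and $(y,u)\in\mathcal D^t(x)$. Define an *optimistic run* as in Algorithm 1, with two changes. The function $\psi^t(x)$ is now the minimum of $F$ over $\mathcal D^t(x)$. A solution is now the $x$-part of a local minimizer of the joint problem.

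**Theorem 4.6.** *Theorem 4.1, without part (e), also holds for optimistic runs.*

*Proof.* Give the two sensors the inputs $\mu(2-a)$ and $\nu(1+\ell(x))$, apply Theorem 3.3 to $-V$, and put
$$F:=a-\frac6\mu r^H-\frac{3K}\nu r^Q-\frac3\varepsilon r-\frac{y^-+2y^+}{\omega_0},$$
again omitting the last term if $i=0$. The value at the exact response is still $\varphi^i$. Form the models from
$$H_t=a-\frac6\mu r_t(\mu(2-a)),\qquad Q_t=-\frac{3K}\nu r_t(\nu(1+\ell)),\qquad\Gamma_t(s)=-\frac3\varepsilon r_t(\varepsilon(L+2+s)),$$
and use $p_{1,\tau/\omega_0}$ in $P_t$. Then the new $\psi^t$ is a model. Properties (Q), (P) and (Γ) hold as before.

We have $H_t'=1+6r_t'\in[-5,1]$. By Lemma 3.2, this is at most $-1$ if $\kappa_t\ge3\mu$, and at least $1/2$ if $\kappa_t\le\mu/100$. So (H) holds too.

At a joint local minimizer, $r^H$, $r^Q$ and $y^\pm$ are at the upper ends of their feasible intervals. By Theorem 3.3(b), the third block lies on a branch. So $x$ is a local minimizer of a model on $X$, and it is $t$-critical. Apart from the estimate involving $\xi$, Lemma 4.4 and Section 4.3 use only the four listed properties. ∎

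**Remark 4.7.** These are worst-case results. The coefficients have polynomially many bits but exponential magnitude, so bounds that are polynomial in the magnitude of the data are not excluded. The segment count does not apply to solvers that jump across barriers of $\psi^t$, as the equation solver used in [4] may do. However, unless $\mathrm P=\mathrm{PSPACE}$, Corollary 4.2 shows that no polynomial-time procedure of any kind can always return the limit of a run.

## Appendix A. Proof of Lemma 2.2

Rescale $Z$ to $[0,1]^3$, which changes $L$ and $\delta$ by constant factors. Let $J$ be the least integer with $h:=2^{-J-2}\le\delta/(150L)$. Put $\varrho:=80Lh$ and $\chi:=\min\{h,\varrho h/(8\cdot16^3)\}$. Absolute values are computed as $|s|=2s_+-s$. We build one subnetwork for each shift $o\in\{0,\dots,15\}^3$ and take the minimum of their outputs.

**Cells.** For each coordinate $l$, put $s_0:=(x_l-1-o_lh)/2$ and $s_{j+1}:=2|s_j|-1$ for $j<J$. The function $s_J$ is affine on each of $2^J$ consecutive intervals of length $16h$, and maps each of them onto $[-1,1]$. Let $q_l$ be the centre of an interval containing $x_l$. Then
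$$b_l:=8h\,s_J=\pm(x_l-q_l),\qquad D:=\sum_l|b_l|=|x-q|_1.$$
For every $x$, some shift has $D\le3h/2$.

If $D\le4h$, then $|s_j|\ge2h$ for all $j<J$ and all three coordinates. The signs of these $s_j$ determine $q$ and the signs in the formula for $b_l$. We record them as the bits
$$\bigl(s_j/(2h)+\tfrac12\bigr)_+-\bigl(s_j/(2h)-\tfrac12\bigr)_+ .$$
These expressions always lie in $[0,1]$. If $D\le4h$, they lie in $\{0,1\}$ and have zero $\sigma$-gradient for every compatible $\sigma$. In that case each $b_l$ also has its true gradient as $\sigma$-gradient.

**Tangent planes.** A Boolean circuit of polynomial size computes, from these bits, fixed-point approximations of $V(q)$ and of the coefficients $\pm\partial_lV(q)$ of $b_l$. We require errors of at most $h^2$ and $h/4$, respectively.

We implement NOT by $1-\beta$ and AND by $(\beta+\beta'-1)_+$. These operations preserve values in $[0,1]$, Boolean values and zero $\sigma$-gradients. The product of a bit $\beta$ with $b_l$ is $(b_l-2+3\beta)_+-\beta$. For Boolean $\beta$, the argument of this unit has absolute value at least $1/2$.

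Summing with the binary weights gives an output $\Pi$ with $|\Pi|\le M_0$ on the whole cube, where $M_0$ has polynomial bit length. If $D\le4h$, then
$$|\Pi-V(x)|\le8Lh^2+2h^2\le\varrho h/8,\qquad|\nabla^\sigma\Pi-\nabla V(q)|\le h.$$

**The minimum.** Put
$$B_o:=\Pi+\varrho D+h^{-1}(M_0+L+1)(D-3h)_+,\qquad\mathcal N:=\min_oB_o.$$
If $D>4h$, then $B_o\ge V(x)+1$. It follows that:

- every shift satisfies $B_o\ge V(x)-\varrho h/8$;
- every shift with $D\ge2h$ satisfies $B_o\ge V(x)+15\varrho h/8$;
- some shift satisfies $B_o\le V(x)+13\varrho h/8$.

In particular, $|\mathcal N-V|\le\delta$. Also, any shift with $B_o\le\mathcal N+\varrho h/8$ has $D<2h$. For such a shift the unit $(D-3h)_+$ has slope zero, so
$$|\nabla^\sigma B_o-\nabla V(x)|\le h+2Lh+\sqrt3\varrho\le\delta.$$

We compute the minimum successively, using $\min\{A,B\}=A-(A-B)_+$. At each stage, the $\sigma$-gradient is a convex combination of those of $A$ and $B$. An argument has positive weight only if it is within $\chi$ of their minimum. Hence $\nabla^\sigma\mathcal N$ is a convex combination of vectors $\nabla^\sigma B_o$ with $B_o\le\mathcal N+16^3\chi\le\mathcal N+\varrho h/8$. ∎

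## Appendix B. Proof of Theorem 3.3

Take the network of Lemma 2.2 with accuracy $\delta/2$. Write it as
$$\zeta=A\eta+b(x),\qquad\mathcal N=c^\top\eta+c_0(x),$$
with $A$ strictly lower triangular. Denote its exact values at $x$ by $\zeta^*(x)$ and $\eta^*(x)$.

Let $\omega$ be a large integer. The constants in $O(\cdot)$ below have polynomial bit length, can be computed from the network, $L$ and $\chi$, and do not depend on $\omega$, $x$, $t$, $\lambda$ or the scheme. For instance, for every diagonal $\Sigma$ with entries in $[0,1]$,
$$\|(I-\Sigma A)^{-1}\|\le\sum_{k<M}\|A\|^k=O(1).$$
Thus all requirements on $\omega$ can be met with polynomially many bits.

**The follower.** Put $\omega_j:=\omega^{M+1-j}$. The follower's variables are $y_j=\omega_j\eta_j\ge0$ and $z\ge0$. Define
$$f:=\frac12\sum_{j=1}^M\omega_j^2(\eta_j-\zeta_j)^2+(z-U)^2,\qquad U:=\varepsilon(L+2-\mathcal N),\qquad r:=z-U.$$
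The Hessian in $(y,z)$ is $\operatorname{diag}(1,\dots,1,2)+O(1/\omega)$. So the follower is elementary for large $\omega$.

The equation $\mathcal L=0$ gives $u_j=\omega_j(\eta_j-\zeta_j-\pi_j)$, where
$$\pi_j:=\sum_{k>j}\frac{\omega_k^2}{\omega_j^2}A_{kj}(\eta_k-\zeta_k)-\frac{2\varepsilon c_j}{\omega_j^2}\,r.\tag{B.1}$$
By Proposition 3.1 and Lemma 3.2, membership in $\mathcal D^t(x)$ means that, for some $\lambda\in[0,1]^M$,
$$\eta_j=p_{\lambda_j,\tau/\omega_j}(\zeta_j+\pi_j)\quad(j=1,\dots,M)\tag{B.2}$$
and $r_t^-(U)\le r\le r_t(U)$.

**Branches.** Fix $\lambda$. For given $(x,\pi)$, the triangular system (B.2) has a unique solution $\eta$. It is $O(1)$-Lipschitz in $(x,\pi)$, and (3.2) gives
$$|\eta-\eta^*(x)|=O(|\pi|+1/\omega).\tag{B.3}$$
The coefficients in (B.1) are $O(\omega^{-2})$. By the contraction principle, (B.1)–(B.2) therefore have a unique solution for each $(x,r)$. Its component $\pi$ is $O(\omega^{-2})$-Lipschitz in $(x,r)$. In particular, $U$ is $\frac12$-Lipschitz in $r$ for large $\omega$.

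Consequently, $r-r_t^-(U)$ and $r-r_t(U)$ increase in $r$ with slope at least $\frac12$. The feasible values of $r$ thus form a nonempty interval. Its right endpoint is the unique solution of $r=r_t(U)$, and it defines the branch with index $\lambda$.

Along a branch, $r$ is $O(1)$-Lipschitz in $x$. Branches depend continuously on $\lambda$, so the maximum of $r$ over $\mathcal D^t(x)$ is attained. At a point that lies on no branch, $r$ can be increased continuously within $\mathcal D^t(x)$. So every local maximizer lies on a branch.

**The error.** Along a branch, put $E:=\mathcal N-V$. Since $|r_t(U)|\le|U|+1$, both $r$ and $\eta-\zeta$ are $O(1+|\pi|)$. Then (B.1) gives $\pi=O(\omega^{-2})$. Moreover, $\pi$ is $O(\omega^{-2})$-Lipschitz in $x$. By (B.3), for large $\omega$,
$$|E|\le\delta,\qquad|\zeta_j+\pi_j-\zeta_j^*(x)|\le\chi/4.$$

Let $x'$ be close to $x$, and use primes for the values at $x'$. By (B.2),
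$$\eta_j'-\eta_j=\sigma_j(\zeta_j'-\zeta_j+\pi_j'-\pi_j)$$
with secant slopes $\sigma_j\in[0,1]$. If the bracket vanishes, we take for $\sigma_j$ a value compatible with $x$.

If $|\zeta_j^*(x)|\ge\chi$, both arguments of the $j$th function in (B.2) have the sign of $\zeta_j^*(x)$ and absolute value at least $\chi/2$. By (3.2), $\sigma$ is therefore within $O(\omega^{-2})$ of a vector $\bar\sigma$ that is $\chi$-compatible with $x$. Solving the triangular system for $\eta'-\eta$ gives
$$\mathcal N'-\mathcal N=\nabla^{\bar\sigma}\mathcal N\cdot(x'-x)+O(\omega^{-2})\,|x'-x|.$$
By Lemma 2.2,
$$\limsup_{x'\to x}\frac{|E(x')-E(x)|}{|x'-x|}\le\frac\delta2+O(\omega^{-2})\le\delta.$$
Since $Z$ is convex, $E$ is $\delta$-Lipschitz. This proves (b).

**Parts (c) and (a).** Delete $z$ and its cost. This amounts to setting $r=0$ in (B.1) and dropping the bounds on $r$. The points of $\mathcal D^t(x)$ are then exactly the solutions of (B.1)–(B.2), which depend continuously on $\lambda\in[0,1]^M$. The estimates for $E$ apply to each of them. They also apply to $\mathcal D(x)$, for which every function in (B.2) is $v\mapsto v_+$. This proves (c).

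At this exact solution, $\mathcal N\le L+1$, so $U\ge\varepsilon>0$. Adding $z=U$ with multiplier zero gives a KKT point of the full follower. By strong convexity it is the exact response, and it has $r=0$. This proves (a). ∎
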